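\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\Q}{\mathrm{Q}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf A Short Proof of Adaptive Posterior Concentration for Functional Horseshoe Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional horseshoe prior of Shin, Bhattacharya and Johnson shrinks a regression function towards a fixed parametric subspace. Their main theorem concerns Gaussian regression with known variance, where a function of integer smoothness $\alpha$ is fitted with $k_n\asymp n^{1/(1+2\alpha)}$ B-splines on regular knots. It states that the posterior contracts at the parametric rate if the function lies in the subspace, and at the minimax rate up to a logarithmic factor if the function is separated from it. We give a short, self-contained proof. Instead of estimating the normalizing integral of the posterior from both sides, we discard all of it except a small interval at one endpoint. The randomness of the data is handled by Markov's inequality and the fact that a likelihood ratio has mean one. The same argument removes the logarithmic factor. It also relaxes the condition $k_n\log k_n\prec-\log b\prec(nk_n)^{1/2}$ on the shrinkage hyperparameter $b$ to $b\log k_n\to0$ and $-\log b=o(n)$.
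\end{abstract}

\section{Introduction}

Many Bayesian shrinkage estimators are weighted averages of a flexible fit and a simple one, with a weight that is learned from the data. Mixtures of the $g$-priors of \citet{zellner1986} have this form, and so does each coordinate of the horseshoe estimator \citep{carvalho2010}. The frequentist analysis of such procedures largely consists of locating the posterior distribution of the weight. For sparse normal means, concentration inequalities for the weight were developed by \citet{datta2013} and \citet{ghosh2016}, and posterior contraction was studied by \citet{vanderpas2014}. \citet{bai2019} treat beta priors on the weight whose hyperparameters vary with the sample size, and \citet{paul2023} treat groups of coefficients.

\citet{shin2020} brought this type of shrinkage to the nonparametric regression model
\begin{equation}\label{eq:model}
Y=F+\varepsilon,\qquad \varepsilon\sim\N(0,\sigma^2\I_n),
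\end{equation}
in which $F=(f(x_1),\dots,f(x_n))^\T$ for fixed $x_1,\dots,x_n\in[0,1]$. Their functional horseshoe (fHS) prior leads to an average of a parametric fit, with weight $\omega$, and a B-spline fit, with weight $1-\omega$. A variant with a smoothness penalty was proposed by \citet{wiemann2021}. The main result of \citet[Theorem 3.3]{shin2020} is that the posterior attains the parametric rate when the parametric model is correct, and nearly the minimax rate when the true function is smooth and separated from that model. As they explain in their Section 3, their analysis turns on tight upper and lower bounds for the normalizing constant of the posterior of $\omega$ (their Lemma 3.2). This constant is a confluent hypergeometric integral in which all three parameters vary with $n$. We know of no other proof of the theorem.

In this article we show that such bounds can be dispensed with. When the parametric model is correct, we keep only the part of the normalizing integral near $\omega=1$. The resulting lower bound does not involve the data. We may therefore average the posterior over the data, which removes the likelihood and leaves an integral of the prior. When the parametric model is wrong, we keep only the part near $\omega=0$. This can be very wasteful, but the likelihood decays so quickly in $\omega$ that the loss does not matter. Both devices are familiar. Restricting the range of the normalizing integral is the usual route to concentration inequalities for shrinkage weights \citep{datta2013,ghosh2016}. Averaging a likelihood ratio in the numerator of a posterior probability is a basic step of posterior asymptotics \citep{schwartz1965,ghosal2000}. Our contribution is the observation that these two steps suffice for the fHS prior.

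The short argument also gives more. In the setting of \citet{shin2020}, recalled in Section \ref{sec:pre}, it yields the minimax rate without a logarithmic factor and allows a much wider range of hyperparameters. Their theorem on model selection is obtained along the way.

\section{Preliminaries}\label{sec:pre}

We write $\norm{\cdot}$ for the Euclidean norm on $\mathbb R^n$, $\norm{\cdot}_{2,n}=n^{-1/2}\norm{\cdot}$ for the empirical $L_2$ norm, and $\LL(A)$ for the column space of a matrix $A$. The true regression function is $f_0$, its vector of values is $F_0$, and $\bbE_0$ is expectation under \eqref{eq:model} with $F=F_0$. For an integer $\alpha\ge1$, $C^\alpha[0,1]$ is the class of functions with $\alpha$ continuous derivatives. The variance $\sigma^2$ is fixed and known. After dividing the data and the regression function by $\sigma$, we may take $\sigma=1$.

The vector $F$ is modeled as $\Phi\beta$, where the $n\times k$ matrix $\Phi$ holds the values of $k=k_n$ B-splines at the design points. The parametric model is $\LL(\Phi_0)$, of dimension $d_0$. Let $\Q_\Phi$ and $\Q_0$ be the orthogonal projections onto $\LL(\Phi)$ and $\LL(\Phi_0)$. We work under the following conditions.
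\begin{itemize}
\item[(A1)] $\Phi$ has rank $k$, $\LL(\Phi_0)\subsetneq\LL(\Phi)$, and $d_0$ is bounded in $n$.
\item[(A2)] For an integer $\alpha\ge1$, the B-splines have degree $\alpha-1$ and $k-\alpha$ interior knots, where $k\asymp n^{1/(1+2\alpha)}$. The knots cut $[0,1]$ into intervals of maximal length $h=O(1/k)$.
\end{itemize}
Both hold in the setting of \citet{shin2020}, who fix the parametric model in advance and adopt the regularity conditions of \citet{zhou1998}. Those conditions bound the ratio of the longest to the shortest knot interval, so that $h=O(1/k)$.

By (A1), $\Q_1=\Q_\Phi-\Q_0$ is an orthogonal projection of rank $d_1=k-d_0$. The only property of splines that we use is the classical bias bound
\begin{equation}\label{eq:bias}
\norm{(\I-\Q_\Phi)F_0}^2=O(nk^{-2\alpha})=O(k)\qquad\text{for } f_0\in C^\alpha[0,1].
\end{equation}
It is contained in the mean square error bound that \citet[equation (9)]{shin2020} quote from \citet{zhou1998}. For completeness, Section \ref{sec:spline} derives it from (A2).

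\section{The functional horseshoe posterior}\label{sec:main}

The fHS prior is given by
\begin{equation}\label{eq:prior}
\pi(\beta\mid\tau)\propto\tau^{-d_1}\exp\Big\{-\frac{\norm{(\I-\Q_0)\Phi\beta}^2}{2\tau^2}\Big\},
\qquad \omega=\frac1{1+\tau^2}\sim\mathrm{Beta}(a,b).
\end{equation}
The hyperparameters may depend on $n$, subject to
\begin{itemize}
\item[(A3)] $\delta\le a\le1$ for a constant $\delta>0$, and $0<b\le1$.
\end{itemize}
Put
\[
g(\omega)=\omega^{a-1}(1-\omega)^{b-1},\qquad H=\tfrac12\norm{\Q_1Y}^2,\qquad R(\omega)=\omega^{d_1/2}e^{(1-\omega)H}.
\]
The first lemma is the conjugate Gaussian calculation, which also appears in \citet[Section 3]{shin2020}. We state it as a recipe for drawing from the posterior.

\begin{lemma}\label{lem:post}
Under \textnormal{(A1)}, the posterior density of $\omega$ is $R(\omega)g(\omega)/D$, where $D=\int_0^1Rg\,d\omega$. Given $(Y,\omega)$, a posterior draw of $\Phi\beta$ can be written as
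\begin{equation}\label{eq:draw}
\Phi\beta=\Q_0(Y+Z)+(1-\omega)\Q_1Y+\sqrt{1-\omega}\,\Q_1Z,
\end{equation}
with $Z\sim\N(0,\I_n)$ independent of $(Y,\omega)$. If $F_0\in\LL(\Phi_0)$, then $\bbE_0R(\omega)=1$ for each fixed $\omega\in(0,1)$.
\end{lemma}

At $\omega=1$ the right side of \eqref{eq:draw} is $\Q_0(Y+Z)$, and at $\omega=0$ it is $\Q_\Phi(Y+Z)$. These are draws from the flat-prior posteriors of the parametric model and the spline model, whose errors are easy to compute. It remains to show that $\omega$ lies near the correct endpoint.

\begin{lemma}[Tail bounds for $\omega$]\label{lem:tail}
Assume \textnormal{(A1)}, \textnormal{(A3)} and $k\ge2$, and let $0<t<1$.
\begin{itemize}
\item[\textnormal{(i)}] If $F_0\in\LL(\Phi_0)$, then
$\bbE_0[P(\omega<1-t\mid Y)]\le2bk^b\{1/a+\log(1/t)\}$.
\item[\textnormal{(ii)}] For every $Y$,
$P(\omega>t\mid Y)\le2kn^ke^{H/n}\{e^{-tH}/a+e^{-H/2}/b\}$.
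\end{itemize}
\end{lemma}

The two bounds account for the two conditions on $b$ below. With $t=b/k$, the first tends to zero once $b\log k\to0$. When $H\asymp n$, the last term of the second is negligible once $-\log b=o(n)$.

\subsection{Posterior concentration rate}

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} with the prior \eqref{eq:prior}. Assume \textnormal{(A1)--(A3)} and $f_0\in C^\alpha[0,1]$. For every sequence $\zeta_n\to\infty$,
\[
\bbE_0\big[P\{\norm{\Phi\beta-F_0}_{2,n}>M_n^{1/2}\mid Y\}\big]\to0
\]
in each of the following cases:
\begin{itemize}
\item[\textnormal{(i)}] $F_0\in\LL(\Phi_0)$, $b\log k\to0$, and $M_n=\zeta_nn^{-1}$;
\item[\textnormal{(ii)}] $F_0^\T(\I-\Q_0)F_0\asymp n$, $-\log b=o(n)$, and $M_n=\zeta_nn^{-2\alpha/(1+2\alpha)}$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:main} contains Theorem 3.3 of \citet{shin2020}. They assume $a\in(\delta,1-\delta)$ and $k\log k\prec-\log b\prec(nk)^{1/2}$. Since $k\to\infty$ and $k=o(n)$, this implies (A3) for large $n$, as well as $b\log k\to0$ and $-\log b=o(n)$. Their $M_n$ is the same as ours in case (i), and is larger by a factor $\log n$ in case (ii).

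The discussion following their theorem suggests that adaptation is lost on either side of their range for $b$. Theorem \ref{thm:main} shows that there is more room, since both $b=1/n$ and $b=\exp(-n/\log n)$ give both rates. The next result, which plays no part in the proof of the theorem, shows where the range ends.

\begin{proposition}[Necessity of the conditions on $b$]\label{prop:sharp}
Assume \textnormal{(A1)--(A3)}.
\begin{itemize}
\item[\textnormal{(i)}] If $F_0\in\LL(\Phi_0)$ and $b\log k\not\to0$, then the conclusion of Theorem \ref{thm:main} fails for $M_n=k^{1/5}n^{-1}$.
\item[\textnormal{(ii)}] Suppose that $(\log b)/n\not\to0$, and let $f\in C^\alpha[0,1]$ satisfy $F^\T(\I-\Q_0)F\asymp n$. For every sufficiently small constant $\lambda>0$, the posterior is inconsistent in $\norm{\cdot}_{2,n}$ at $f_0=\lambda f$.
\end{itemize}
\end{proposition}

In particular, the half-Cauchy choice $a=b=1/2$ does not attain the parametric rate.

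\subsection{Consistency of model selection}

\citet{shin2020} select the parametric model when the posterior mean of $\omega$ exceeds $1/2$. The following statements are intermediate steps in our proof of Theorem \ref{thm:main}.

\begin{corollary}\label{cor:omega}
In case \textnormal{(i)} of Theorem \ref{thm:main}, $\bbE_0[P(\omega<1-b/k\mid Y)]\to0$. In case \textnormal{(ii)}, there is a constant $K$ such that $\bbE_0[P(\omega>Kn^{-1}k\log n\mid Y)]\to0$.
\end{corollary}

The posterior mean of $\omega$ thus tends in probability to one in case (i) and to zero in case (ii), so the selection rule is consistent in both. The corollary contains Theorem 3.4 of \citet{shin2020}, whose rates are $b^{1-\epsilon_0}/k$ for $\epsilon_0>0$ and $(-\log b)/n$. Indeed, $b\le b^{1-\epsilon_0}$, and $k\log n=O(-\log b)$ under their assumptions.

\section{Conclusion}

The adaptivity of the fHS prior follows from two lower bounds on one integral, each obtained by shortening its range. The proof also explains the rates. In each case of Theorem \ref{thm:main}, it couples a draw from the fHS posterior with a draw from the flat-prior posterior of the appropriate model, so that their empirical $L_2$ distance is $o_P(n^{-1/2})$.

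Like the original theorem, these results take $\sigma^2$ as known and choose $k_n$ according to the smoothness $\alpha$. They do not cover functions that approach the parametric model without belonging to it.

\section*{Supplementary Material}

Section \ref{sec:spline} recalls the standard proof of \eqref{eq:bias}. Section \ref{sec:proofs} proves the two lemmas, Theorem \ref{thm:main} and Corollary \ref{cor:omega}. Section \ref{sec:sharp} proves Proposition \ref{prop:sharp}.

\appendix

\section{Approximation by B-splines}\label{sec:spline}

The argument is that of \citet[Chapter XII]{deboor2001}. Let $S_r$ be the space of splines of degree $r-1$ with the given knots. Its B-splines $\phi_j$ are nonnegative, sum to one on $[0,1]$, and are supported on intervals of length at most $rh$. Pick $\xi_j$ in the support of $\phi_j$. A function $v$ with Lipschitz constant $L$ is then uniformly within $rhL$ of $\sum_jv(\xi_j)\phi_j\in S_r$.

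It follows by induction that each $f\in C^r[0,1]$ is uniformly within $r!\,h^r\norm{f^{(r)}}_\infty$ of an element of $S_r$. For $r=1$, take $v=f$. For $r>1$, let $s\in S_{r-1}$ be the approximation to $f'$ and take $v(x)=f(x)-\int_0^xs$. This $v$ differs from $f$ by an element of $S_r$ and has Lipschitz constant at most $\norm{f'-s}_\infty$. Since $\Q_\Phi F_0$ is the point of $\LL(\Phi)$ nearest to $F_0$, the case $r=\alpha$ gives \eqref{eq:bias}.

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:post}]
Change variables linearly from $\beta$ to $\theta_0=\Q_0\Phi\beta$ and $\theta_1=\Q_1\Phi\beta=(\I-\Q_0)\Phi\beta$. Given $\tau$, the prior is the product of a flat prior on $\theta_0$ and $\N(0,\tau^2\Q_1)$ on $\theta_1$. The likelihood is that of the independent observations $\Q_jY\sim\N(\theta_j,\Q_j)$, $j=0,1$. Since $\tau^2/(1+\tau^2)=1-\omega$, the two components are independent given $(Y,\omega)$, with laws $\N(\Q_0Y,\Q_0)$ and $\N((1-\omega)\Q_1Y,(1-\omega)\Q_1)$. This is \eqref{eq:draw}.

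Integrating out $\theta_0$ gives a factor free of $\omega$, and integrating out $\theta_1$ gives $\Q_1Y\mid\omega\sim\N(0,\omega^{-1}\Q_1)$. The density of this law with respect to $\N(0,\Q_1)$ is $R(\omega)$, so the posterior density of $\omega$ is proportional to $Rg$. If $F_0\in\LL(\Phi_0)$, then $\N(0,\Q_1)$ is the true law of $\Q_1Y$, and hence $\bbE_0R(\omega)=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
(i) On $(1-1/k,1)$, Bernoulli's inequality gives $R\ge(1-1/k)^{k/2}\ge1/2$. Hence, for every $Y$,
\[
D\ge\frac12\int_{1-1/k}^1(1-\omega)^{b-1}d\omega=\frac1{2bk^b}.
\]
Also $g=(1-\omega)g+\omega g\le\omega^{a-1}+(1-\omega)^{-1}$. As $\bbE_0R(\omega)=1$, Fubini's theorem gives
\[
\bbE_0[P(\omega<1-t\mid Y)]\le2bk^b\int_0^{1-t}g\,d\omega\le2bk^b\{1/a+\log(1/t)\}.
\]

(ii) Since $g\ge1$ and $d_1/2\le k-1$,
\[
D\ge e^{H-H/n}\int_0^{1/n}\omega^{k-1}d\omega=\frac{e^{H-H/n}}{kn^k}.
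\]
We have $R\le e^{(1-\omega)H}$, while $g\le2\omega^{a-1}$ for $\omega\le1/2$ and $g\le2(1-\omega)^{b-1}$ for $\omega\ge1/2$. Splitting the range at $1/2$ gives
\[
\int_t^1Rg\,d\omega\le2e^H\{e^{-tH}/a+e^{-H/2}/b\}.
\]
Dividing by the lower bound for $D$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:omega}]
Let $\bbP$ be the joint law under which $Y=F_0+\varepsilon$, $\omega$ is drawn from its posterior, and $\Phi\beta$ is given by \eqref{eq:draw}. Thus $\bbP(\cdot)=\bbE_0[P(\cdot\mid Y)]$, and $\bbE$, $O_P$ and $o_P$ refer to this law. Since $k/n\asymp n^{-2\alpha/(1+2\alpha)}$, it suffices to show that $\norm{\Phi\beta-F_0}$ is $O_P(1)$ in case (i) and $O_P(\sqrt k)$ in case (ii).

By Markov's inequality, $\norm{\Q_1\varepsilon}$ and $\norm{\Q_1Z}$ are $O_P(\sqrt k)$. Put $W=\norm{\Q_1Y}+\norm{\Q_1Z}$. From \eqref{eq:draw} and $1-\omega\le\sqrt{1-\omega}\le1$,
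\begin{equation}\label{eq:ends}
\norm{\Phi\beta-\Q_0(Y+Z)}\le\sqrt{1-\omega}\,W,\qquad
\norm{\Phi\beta-\Q_\Phi(Y+Z)}\le\omega W.
\end{equation}

{\it Case} (i). Here $\Q_1Y=\Q_1\varepsilon$, so $W=O_P(\sqrt k)$. The condition $b\log k\to0$ implies $b\to0$ and $k^b\to1$. Lemma \ref{lem:tail}(i) with $t=b/k$ therefore gives
\[
\bbP(\omega<1-b/k)\le2k^b\{b/\delta+b\log k+b\log(1/b)\}\to0.
\]
By \eqref{eq:ends}, $\norm{\Phi\beta-\Q_0(Y+Z)}=O_P(\sqrt b)=o_P(1)$. Since $\bbE\norm{\Q_0(Y+Z)-F_0}^2=2d_0$, we obtain $\norm{\Phi\beta-F_0}=O_P(1)$.

{\it Case} (ii). By \eqref{eq:bias},
$\norm{\Q_1F_0}^2=\norm{(\I-\Q_0)F_0}^2-\norm{(\I-\Q_\Phi)F_0}^2\asymp n$.
As $k=o(n)$, it follows that $W=O_P(\sqrt n)$ and that $\bbP(cn\le H\le Cn)\to1$ for some constants $c,C>0$. On this event, Lemma \ref{lem:tail}(ii) with $t=2k\log n/(cn)$ gives, for large $n$,
\[
P(\omega>t\mid Y)\le2e^Ck\{n^{-k}/\delta+n^ke^{-cn/2}/b\}.
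\]
The right side tends to zero because $k\log n$ and $-\log b$ are both $o(n)$. Thus $\bbP(\omega>t)\to0$. By \eqref{eq:ends} and $k=O(n^{1/3})$,
\[
\norm{\Phi\beta-\Q_\Phi(Y+Z)}=O_P(n^{-1/2}k\log n)=o_P(1).
\]
Since $\bbE\norm{\Q_\Phi(Y+Z)-F_0}^2=\norm{(\I-\Q_\Phi)F_0}^2+2k=O(k)$, we obtain $\norm{\Phi\beta-F_0}=O_P(\sqrt k)$.
\end{proof}

\section{Proof of the necessity of the conditions}\label{sec:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We keep the notation of the preceding proof and take $n$ large.

(i) Pass to a subsequence on which $b\log k\ge\eta>0$, and write $u=1-\omega$. The mean and variance of $H$ both equal $d_1/2$. By Chebyshev's inequality, the event $|H-d_1/2|\le\sqrt k$ has probability at least $1/2$. Since $|\log(1-u)+u|\le u^2$ for $0\le u\le1/2$, on this event
\[
|\log R(1-u)|\le u|H-d_1/2|+d_1u^2/2\le3/2\qquad\text{for all }u\le k^{-1/2}.
\]
The factor $(1-u)^{a-1}$ in $g$ is nondecreasing in $u$. On the same event, the posterior odds of $\{u>k^{-3/4}\}$ are therefore at least
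\[
e^{-3}\,\frac{\int_{k^{-3/4}}^{k^{-1/2}}u^{b-1}du}{\int_0^{k^{-3/4}}u^{b-1}du}
=e^{-3}(k^{b/4}-1)\ge e^{-3}\eta/4.
\]
Hence $\bbP(u>k^{-3/4})$ is bounded away from zero. Given $(Y,\omega)$, the event $\{Z^\T\Q_1Y\ge0,\ \norm{\Q_1Z}^2\ge k/2\}$ has probability at least $1/2-\bbP(\norm{\Q_1Z}^2<k/2)$, which tends to $1/2$ because $d_1/k\to1$. When it occurs,
\[
\norm{\Phi\beta-F_0}^2\ge\norm{u\Q_1Y+\sqrt u\,\Q_1Z}^2\ge uk/2.
\]
So $\bbP(\norm{\Phi\beta-F_0}^2>k^{1/4}/2)$ is bounded away from zero along the subsequence. The claim follows since eventually $k^{1/4}/2>k^{1/5}$.

(ii) Pass to a subsequence on which $b\le e^{-\eta n}$ for some $\eta>0$. Let $\lambda$ be so small that $\norm{(\I-\Q_0)F_0}^2\le\eta n$. Then $H\le\eta n/2+o_P(n)$ and $W=O_P(\sqrt n)$. Repeat the proof of Lemma \ref{lem:tail}(i), using $R\le e^H$ in place of $\bbE_0R=1$. This gives
\[
P(\omega<1-1/k\mid Y)\le2e^Hbk^b(1/\delta+\log k)=o_P(1).
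\]
By \eqref{eq:ends}, $\Phi\beta$ is within distance $o_P(\sqrt n)$ of $\LL(\Phi_0)$. The distance from $F_0$ to $\LL(\Phi_0)$ is of order $\sqrt n$. Hence, for some $\epsilon>0$, $\bbP(\norm{\Phi\beta-F_0}_{2,n}>\epsilon)\to1$ along the subsequence.
\end{proof}

\end{document}
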